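\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Scores for Symbolic Feature Selection\\ under a Monotone Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic features are often compared by computing a score for each one separately, such as a correlation, the concordant divergence of Luo and Li, or the residual error of a tree. We determine how accurate such a comparison can be. There are $N$ fixed inputs, Gaussian noise and $q$ arbitrary features, and the regression function is a bounded nondecreasing function of one feature. The loss of a feature is the in-sample mean squared error of the best nondecreasing function of it. Up to powers of $\log(Nq)$, the worst-case expected loss of the selected feature is $N^{-1/4}$ for the concordant divergence, and $N^{-3/4}$ for a fully grown CART tree that admits only increasing splits. This tree therefore separates features that differ by much less than the estimation error $N^{-2/3}$. Our main result is that the optimal rate over all scores is $N^{-7/9}$, again up to logarithms. (i) For every score there are two features, one exact and one with loss at least of order $N^{-7/9}/\log N$, between which the score does asymptotically no better than a coin toss. (ii) When the noise variance is known, a polynomial-time score attains the rate. It adds a small multiple of a successive-difference statistic to the residual error of the tree.
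\end{abstract}

\section{Introduction}

\subsection{Scoring symbolic features}

Symbolic regression composes elementary operators into a large dictionary of features, most of which must then be discarded. This is hard because many candidates are nearly identical transformations of the same inputs. \citet{ye} found that Bayesian additive regression trees (BART) perform well at this task. \citet{luo} proposed an explanation through rankings. A tree sees a feature only through the order that it puts on the sample, and the best possible split, their \emph{oracle partition}, follows the order of the responses. From this they derived the \emph{concordant divergence} $\mT_0$, and compared it with the correlations of Pearson, Spearman, Kendall and Chatterjee.

All these statistics are \emph{scores}: they assign a number to one feature at a time. Two quantitative questions remain. How close can two features be before a tree confuses them? And which score is best?

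We answer both questions, up to logarithmic factors, when the noise is Gaussian and the regression function is a bounded nondecreasing function of one of $q$ features. We assume no smoothness, and nothing about the design or the dependence among features. A feature is judged by how well a nondecreasing function of it can approximate the regression function on the sample. Table~\ref{tab} gives the results.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\toprule
Score & Worst-case loss & Result\\
\midrule
Concordant divergence $\mT_0$ & $N^{-1/4}$ & Theorem \ref{thm:T0}\\
Residual error of CART with increasing splits & $N^{-3/4}$ & Theorem \ref{thm:tree}\\
Best of all scores (noise variance known) & $N^{-7/9}$ & Theorems \ref{thm:lower} and \ref{thm:upper}\\
\bottomrule
\end{tabular}
\caption{\label{tab}Expected squared loss of the selected feature. Each rate is both an upper and a lower bound, up to powers of $\log(Nq)$.}
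\end{table}

Even with the correct feature in hand, the regression function can only be estimated with squared error of order $N^{-2/3}$. The second row thus gives a precise sense in which a tree distinguishes transformations better than it fits them. The third row is the main result. Its lower bound covers every marginal screening statistic, however it is computed. Its upper bound shows that the tree is not optimal, and supplies the missing correction.

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:local} studies how a local error in ranking affects a tree and a successive-difference statistic. Section~\ref{sec:global} states the limit for all scores. Section~\ref{sec:div} constructs the optimal score and compares it with the tree and with $\mT_0$. Section~\ref{sec:disc} discusses the limits of the results. All proofs are in the appendices.

\subsection{Marginal screening and tree methods}

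Ranking features by a marginal statistic is the basis of sure independence screening \citep{fanlv}, of its nonparametric version \citep{ffs}, and of screening by decision stumps \citep{kt}. That theory asks when active variables stand out from inactive ones. In a symbolic dictionary many features can be strongly related to the response, and the task is to find the best of them.

The correction in our optimal score goes back to the mean square successive difference \citep{vn}. It is related to the correlation of \citet{chatterjee}, and especially to the version of \citet{linhan}, who use many neighbours to gain power against independence. We use many lags near the opposite extreme, where the ranking is almost correct.

\subsection{Monotone regression and rearrangement}

The rate $N^{-2/3}$ for isotonic regression is classical \citep{zhang,cgs}. Least squares over a family of orderings has been studied for linear features by \citet{bdj} and for subsets of coordinates by \citet{gg}. Any bound for the selected ordering that is deduced from the error of the fitted function stops at the estimation rate. We know of no published result that gives the exact worst-case selection exponent of isotonic least squares, or the best exponent over all scores.

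That sorted data are easiest to group is due to \citet{fisher}. Our qualitative comparisons belong to the theory of arrangement increasing functions \citep{hps} and of rearrangement inequalities for differences \citep{gr}. We need quantitative forms of both, and prove them below. Other borrowed tools are credited where they are used.

\section{Scores and Rankings}\label{sec:setup}

\subsection{Notation}

We observe
\[
y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,N,
\]
where the inputs $x_i$ are fixed and the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$. Write $\mu_i=f(x_i)$. There are $q\ge2$ real-valued features $\theta_1,\dots,\theta_q$, each taking $N$ distinct values on the sample. For a vector $v$ indexed by the observations, $v^{[k]}$ lists its entries in increasing order of $\theta_k(x_i)$. Let $\mK\subset\mathbb R^N$ be the cone of nondecreasing vectors and $\Pi$ the Euclidean projection onto $\mK$. Our standing assumption is
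\begin{equation}\label{eq:A}
\mu^{[k_*]}\in\mK\ \text{ for some unknown }k_*,\qquad \max_i\mu_i-\min_i\mu_i\le V.
\end{equation}
Decreasing links are covered by adding the features $-\theta_k$. The \emph{loss} of feature $k$ is
\[
\mL(k)=\min_{\phi\text{ nondecreasing}}\frac1N\sum_{i=1}^N\{f(x_i)-\phi(\theta_k(x_i))\}^2=\frac1N\|\mu^{[k]}-\Pi\mu^{[k]}\|^2 .
\]

\begin{defn}(Score)
Attach an independent standard normal variable $\omega_i$ to each observation, to allow randomization. A \emph{score} is a measurable function $\Psi:\mathbb R^N\times\mathbb R^N\to\mathbb R$, which may depend on $N,q,\sigma,V$. It selects a feature $\hat k$ that minimizes $\Psi(y^{[k]},\omega^{[k]})$, with ties broken uniformly at random. Its \emph{risk} $\mR(\Psi)$ is the supremum of $\E\mL(\hat k)$ over all inputs, all dictionaries of $q$ features, and all $f$ satisfying \eqref{eq:A}.
\end{defn}

Rank correlations are scores after a change of sign. So is the divergence of \citet{luo}, which on a list $y$ ordered by the feature equals
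\[
\mT_0(y)=\frac4{N(N-1)}\sum_{i<j}(y_i-y_j)_+ .
\]

Throughout, $\sigma,V>0$ are fixed and $N$ exceeds a constant depending on them. Put
\[
W=N^{1/3},\qquad \Lambda=\log(Nq),\qquad \beta=5\sqrt\Lambda .
\]
The letters $c,C$ denote positive constants depending only on $\sigma$ and $V$, and $\kappa$ denotes an absolute constant. All may change from line to line. \emph{We write $a\lesssim b$ for $a\le C\Lambda^\kappa b$}, so this symbol hides logarithms.

\subsection{Concordant trees}

Grow a CART tree \citep{cart} on a single feature, but admit only splits whose right child has a strictly larger mean than the left child. Continue until no admissible split remains. We call the result the \emph{concordant tree}, and its residual sum of squares the score $\mT_{\rm tree}$. It has no tuning parameter.

\begin{prop}\label{prop:cart}(Concordant trees are isotonic fits)
The concordant tree fitted to the ordered list $y$ has fitted values $\Pi y$. Hence $\mT_{\rm tree}(y)=\|y\|^2-2F(y)$, where
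\[
F(y)=\tfrac12\|\Pi y\|^2=\max_{w\in\mK}\{\ip yw-\tfrac12\|w\|^2\}.
\]
\end{prop}
\begin{proof}See Appendix \ref{app:cart}.\end{proof}

\citet{lrs} obtain isotonic regression by recursive partitioning with a different split criterion.

\subsection{Competing rankings}

In Section~\ref{sec:local} and the appendices we rescale the noise to have unit variance, and keep the letter $V$ for the rescaled range. Fix a competitor $k$ and put
\[
g=\mu^{[k_*]},\qquad \nu=\mu^{[k]},\qquad u=\nu-g,\qquad Q=\|u\|^2,\qquad S_t=\sum_{i\le t}u_i .
\]
We call $t\in\{1,\dots,N-1\}$ the \emph{cut} between positions $t$ and $t+1$. Since $g$ is the sorted version of $\nu$, we have $S_t\ge0$ and $S_0=S_N=0$. Thus $S_t$ measures how far the competitor's split at $t$ falls short of the oracle partition of the same sizes. Summation by parts and $\|\nu\|=\|g\|$ give
\begin{equation}\label{eq:parts}
\ip{-u}{w}=\sum_{t=1}^{N-1}S_t(w_{t+1}-w_t),\qquad Q=2\ip u\nu=2\ip{-u}g .
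\end{equation}
Sorting is nonexpansive, so $\|g-\Pi\nu\|\le\|\nu-\Pi\nu\|$. Therefore
\begin{equation}\label{eq:loss}
Q/4\le N\mL(k)\le Q .
\end{equation}

\section{Local Ranking under Noise}\label{sec:local}

\subsection{The advantage of the correct ranking}

Let $\xi$ be a standard normal vector in $\mathbb R^N$, and define
\[
G=\E F(g+\xi)-\E F(\nu+\xi),\qquad w^\lambda=\E\,\Pi(g+\lambda u+\xi)\in\mK .
\]
The expected tree score of the competitor exceeds that of the correct feature by $2G$. The next lemma shows that $G\ge0$. It extends the oracle partition principle from one split to a whole tree fitted to noisy data.

\begin{lem}\label{lem:gain}(Oracle ranking under noise)
For $0\le\lambda\le1$,
\[
0\le\lambda\ip{-u}{w^\lambda}\le G\le\ip{-u}{w^0}\le G+\sqrt{2QG}.
\]
Moreover $\E\|\Pi(\nu+\xi)-\Pi(g+\xi)\|^2\le2G$.
\end{lem}
\begin{proof}See Appendix \ref{app:gain}.\end{proof}

Set $g_i=-\infty$ for $i<1$ and $g_i=+\infty$ for $i>N$. The \emph{local scale}
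\[
h_t=\min\{H\in\mathbb N:\ H\ge1,\ g_{t+H}-g_{t-H}\ge H^{-1/2}\},\qquad 1\le t\le N,
\]
is the distance from $t$ at which the increase of $g$ becomes visible through the noise. Let $\mA$ be the set of vectors $\xi$ with $|\sum_{i\in I}\xi_i|\le\beta|I|^{1/2}$ for all intervals $I$. A union bound gives $\PP(\xi\notin\mA)\le2(Nq)^{-10}$.

\begin{lem}\label{lem:scale}(Local scale and fluctuations)
\begin{enumerate}
\item[(i)] $|h_{t+1}-h_t|\le1$ and $\sum_th_t^{-1}\le CW$.
\item[(ii)] If $\xi\in\mA$ and $m=\Pi(g+\xi)$, then $g_{i-H}-\beta H^{-1/2}\le m_i\le g_{i+H}+\beta H^{-1/2}$ for all $i$ and $H\ge1$. Also $|m_i-g_i|\lesssim h_i^{-1/2}$.
\item[(iii)] The variable $X=F(\nu+\xi)-\ip\nu\xi$ satisfies $\|X-\E X\|_{L^p}\lesssim\sqrt{W+Q}$ for $2\le p\le10\Lambda$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{app:gain}.\end{proof}

The inner product of the mean and the noise is the same in every ordering. Apply (iii) to $k$ and to $k_*$ with $p=10\Lambda$. With probability at least $1-2(Nq)^{-10}$,
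\begin{equation}\label{eq:treeconc}
\bigl|\mT_{\rm tree}(y^{[k]})-\mT_{\rm tree}(y^{[k_*]})-2G\bigr|\lesssim\sqrt{W+Q}.
\end{equation}

\subsection{Where the tree splits}

Noise makes the tree split at random places. On average it therefore probes every cut.

\begin{lem}\label{lem:jump}(Split intensity)
For every cut $t$,
\[
w^\lambda_{t+1}-w^\lambda_t\ge c\,(h_t\log N)^{-3/2}
\]
holds at $\lambda=0$. It also holds for $0\le\lambda\le(B\sqrt{\log N})^{-1}$ whenever $B\ge1$ satisfies $S_t\le B h_t^{1/2}$ and $\sum_{|i-t|\le h_t}u_i^2\le B^2$.
\end{lem}
\begin{proof}See Appendix \ref{app:jump}.\end{proof}

For a sufficiently large constant $C_1$, put $z_i=u_i^2\,\mathbf 1(|u_i|>C_1h_i^{-1/2})$. These are the errors that are large on the local scale. Call a cut $t$ \emph{tame} if $S_t\le h_t^{1/2}$ and $\sum_{|i-t|\le h_t}z_i\le1$.

\begin{prop}\label{prop:tame}(What the tree detects)
With $\bar G=G+\sqrt{QG}$,
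\[
\sum_{t\text{ tame}}S_th_t^{-3/2}\lesssim G,\qquad \sum_iz_i+\sum_{t\text{ not tame}}h_t^{-1}\lesssim\bar G .
\]
\end{prop}
\begin{proof}See Appendix \ref{app:tame}.\end{proof}

\subsection{Successive differences}

The tree is insensitive to errors confined to a small fraction of the local scale. Successive differences detect them. Let $\rho\le1/8$ and $H\ge\rho^{-2}$ be powers of two, and let $I=(l,l+H]$ be an interval of positions. Divide $I$ into $1/\rho$ \emph{cells} of length $\rho H$. Define
\begin{equation}\label{eq:EI}
E_I(v)=\sum_{L}\frac1L\sum_{r=1}^L\sum_{i\in I}(v_{i\oplus r}-v_i)^2 .
\end{equation}
Here $\oplus$ is cyclic addition within $I$, and $L$ runs over the $J=1+\log_2(1/\rho)$ powers of two from $\rho^2H$ to $\rho H$.

Let $\Delta_I$ be the oscillation of $g$ on $I$. Let $\partial I$ be the union of the first and last cells, and $o_I$ the sum of the oscillations of $g$ on these two cells. Let $D_I$ be the squared distance from $\nu|_I$ to the vectors that are nondecreasing on each cell. A subscript on a norm restricts it to that set of positions.

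\begin{lem}\label{lem:lag}(Disorder increases successive differences)
We have $E_I(g)\le4\rho H\Delta_I^2$ and
\[
E_I(\nu)-E_I(g)\ge D_I/16-R_I,
\]
where $R_I=2\rho^2H\Delta_I^2+J\{\|u\|_{\partial I}^2+3\sqrt{\rho H}\,\Delta_I\|u\|_{\partial I}+4\rho H\Delta_Io_I\}$.
\end{lem}
\begin{proof}See Appendix \ref{app:lag}.\end{proof}

The lemma does not require $\nu|_I$ to be a permutation of $g|_I$. Apart from its first term, the remainder involves only the two end cells, so it becomes small when the position of $I$ is randomized.

\section{A Global Limit for All Scores}\label{sec:global}

The following calculation is heuristic, but it shows where the exponents come from.

\begin{example}(A staircase)
Let $g$ have about $W$ steps of length $n=N^{2/3}$ and height $N^{-1/3}$. At some of the jumps, the competitor exchanges the $\ell n$ observations on the left with the $\ell n$ on the right, so that $Q\approx W\ell$. Elsewhere it shuffles stretches on which $g$ is constant. Shuffling causes no loss, but it changes the tree score by about $\sqrt W$.

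A split falls inside an exchanged stretch with probability about $\ell$, so $G\approx W\ell^2$. The tree is therefore confused up to $\ell=W^{-1/4}$, where the loss is $N^{-3/4}$. Differences at lags near $\ell n$ see all of $W\ell$, against noise of size $\sqrt{W/\ell}$. They are confused only up to $\ell=W^{-1/3}$, where the loss is $N^{-7/9}$.
\end{example}

No score can do better, because a score cannot tell which stretches have merely been shuffled.

\begin{thm}\label{thm:lower}(Lower bound for every score)
There is a sequence $\delta_N\to0$ with the following property. For every $q\ge2$ and every score $\Psi$, some instance satisfying \eqref{eq:A} has
\[
\PP\Bigl(\mL(\hat k)\ge\frac{cN^{-7/9}}{\log N}\Bigr)\ge\frac12-\delta_N .
\]
In particular $\mR(\Psi)\ge cN^{-7/9}/\log N$.
\end{thm}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{rem}
In the instances constructed, every feature takes the values $1/N,\dots,1$. Any symmetric statistic of the pairs $(\theta_k(x_i),y_i)$ is then a function of $y^{[k]}$. So the theorem also covers statistics that are not based on ranks, such as Pearson correlation, distance correlation, and the marginal likelihood of BART fitted to one feature.
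\end{rem}

\begin{rem}
The proof is not a reduction to two indistinguishable hypotheses. In these instances, a procedure that sees both orderings can locate the exchanged stretches and compare their sums, with a signal-to-noise ratio tending to infinity. The obstacle is that each ordered list must first be reduced to a number.
\end{rem}

\section{An Optimal Concordant Divergence}\label{sec:div}

Assume that $\sigma$ is known. Let $\rho$ be the largest power of two not exceeding $\min(1/8,N^{-1/18})$. Given the list $(y,\omega)$ ordered by a feature, compute a score in three steps.

\begin{enumerate}
\item \emph{Fit a tree.} Form $y'=(y+\sigma\omega)/(\sqrt2\sigma)$ and $y''=(y-\sigma\omega)/(\sqrt2\sigma)$. These are independent and have unit noise variance; see \citet{ry} for this way of splitting data. Let $m=\Pi y'$ be the concordant tree fitted to $y'$.

\item \emph{Find windows on which the tree is nearly flat.} For an interval $I$ of length $H$, put
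\[
Z_I(m)=H^{-1/2}\sum_{i\in I}(m_{i+3H}-m_{i-3H}),
\]
with $Z_I=+\infty$ if an index leaves $\{1,\dots,N\}$. Let $\mD_s$ consist of the intervals $(s+jH,s+(j+1)H]$ with $j\in\mathbb Z$ and $H=1,2,4,\dots$. A \emph{window} is a maximal interval of $\mD_s$ with $Z_I(m)\le T$, provided its length is at least $\rho^{-2}$.

\item \emph{Add successive differences.} Let $s$ be uniform on $\{1,\dots,2^{\lceil\log_2N\rceil}\}$, and let $T$ be independent and uniform on $[3\beta,6\beta]$. Set
\begin{equation}\label{eq:score}
\mT_*=\mT_{\rm tree}(y')+\rho\,U,\qquad U=\E_{s,T}\sum_{\text{windows }I}\{E_I(y'')-2J|I|\}.
\end{equation}
\end{enumerate}
The windows change at only $O(N)$ values of $T$ for each $s$. So $\mT_*$ can be computed in polynomial time, and it does not use $V$.

\begin{thm}\label{thm:upper}(The optimal rate)
Under \eqref{eq:A}, the feature selected by $\mT_*$ satisfies
\[
\mL(\hat k)\le CN^{-7/9}\log^\kappa(Nq)
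\]
with probability at least $1-C(Nq)^{-9}$. Consequently
\[
\frac{cN^{-7/9}}{\log N}\le\inf_\Psi\mR(\Psi)\le\mR(\mT_*)\le CN^{-7/9}\log^\kappa(Nq).
\]
\end{thm}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

In particular, the best risk is $N^{-7/9+o(1)}$ whenever $\log q=N^{o(1)}$. If every other feature has loss above the stated bound, then $\mT_*$ finds $k_*$ with high probability.

Without the second term in \eqref{eq:score}, the rate is polynomially worse.

\begin{thm}\label{thm:tree}(The rate of the concordant tree)
For every $q\ge2$,
\[
cN^{-3/4}\log^{-\kappa}N\le\mR(\mT_{\rm tree})\le CN^{-3/4}\log^\kappa(Nq).
\]
\end{thm}
\begin{proof}See Appendix \ref{app:tree}.\end{proof}

\begin{thm}\label{thm:T0}(The rate of $\mT_0$)
For every $q\ge2$,
\[
cN^{-1/4}\le\mR(\mT_0)\le CN^{-1/4}\log^{1/4}(Nq).
\]
\end{thm}
\begin{proof}See Appendix \ref{app:T0}.\end{proof}

\begin{rem}
Minimizing $\mT_0$ is the same as maximizing $\sum_ii\,y_i^{[k]}$, the rank criterion of \citet{cs}. By \eqref{eq:parts}, its expected advantage is proportional to $\sum_tS_t$, which weights all cuts equally. The tree weights each cut by the fitted jump there, so it gives little weight to long flat stretches.
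\end{rem}

\section{Discussion and Future Work}\label{sec:disc}

The ranking perspective leads to exact selection exponents. A concordant tree resolves features beyond its own estimation error, because fitting noise can never favour a wrong ordering on average. What the tree misses is disorder at very short range. Successive differences recover enough of it to reach the exponent $7/9$, and no score can go further.

The results have clear limits. They concern worst-case in-sample loss, Gaussian noise and a single feature with a monotone link. The optimal score needs $\sigma$. The powers of the logarithms are large and have not been optimized, and we make no claim that $\mT_*$ outperforms the tree at practical sample sizes. The lower bound does not cover importance measures that come from fitting all features together, such as BART inclusion proportions. The sharp dependence on $q$, and the best score under heavy-tailed noise, remain to be found.

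\appendix
\section*{Appendices}

We use the following standard facts \citep{rwd}. The entries of $\Pi y$ are the slopes of the greatest convex minorant of the cumulative sums of $y$. If $\bar y_{a:b}$ is the mean of $y_a,\dots,y_b$, then
\[
(\Pi y)_i=\min_{b\ge i}\max_{a\le i}\bar y_{a:b}=\max_{a\le i}\min_{b\ge i}\bar y_{a:b}.
\]
The function $F$ is convex, and its gradient $\Pi$ is $1$-Lipschitz. We also use repeatedly that $Q\lesssim a+\sqrt{Qb}$ implies $Q\lesssim a+b$.

\section{Proof of Proposition \ref{prop:cart}}\label{app:cart}

In a node with $n$ observations and mean $\bar y$, put $A_t=\sum_{i\le t}(\bar y-y_i)$. The split at $t$ is admissible exactly when $A_t>0$, and it lowers the residual sum of squares by $nA_t^2/\{t(n-t)\}$. If $t$ is the best admissible split, then for some $a>0$ we have $A_s\le a\sqrt{s(n-s)}$ for all $s$, with equality at $t$. The right side is concave. Hence the cumulative sums touch their greatest convex minorant at $t$, and this minorant is the concatenation of those of the two children. In a terminal node all $A_t\le0$, so the minorant is linear with slope $\bar y$. Induction completes the proof. \qed

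\section{Proofs of Lemmas \ref{lem:gain} and \ref{lem:scale}}\label{app:gain}

\emph{Lemma \ref{lem:gain}.} The function $\lambda\mapsto\E F(g+\lambda u+\xi)$ is convex with derivative $\ip u{w^\lambda}$. So $G=\int_0^1\ip{-u}{w^\lambda}\,d\lambda$. The integrand is nonincreasing, and it is nonnegative by \eqref{eq:parts}. This gives the first three inequalities.

Strong concavity gives $F(y)\ge\ip yw-\frac12\|w\|^2+\frac12\|w-\Pi y\|^2$ for all $w\in\mK$. With $y=g+\xi$ and $w=\Pi(\nu+\xi)$, this reads
\[
F(g+\xi)-F(\nu+\xi)\ge\ip{-u}w+\tfrac12\|\Pi(\nu+\xi)-\Pi(g+\xi)\|^2 .
\]
Since $\ip{-u}w\ge0$, the last claim follows. In particular $\|w^1-w^0\|^2\le2G$, and so $\ip{-u}{w^0}\le\ip{-u}{w^1}+\sqrt{2QG}\le G+\sqrt{2QG}$. \qed

\medskip
\emph{Lemma \ref{lem:scale}.} (i) The inequality defining $h_t$ persists when $H$ increases, and passes from $(t,H)$ to $(t\pm1,H+1)$. The differences $g_{t+H}-g_{t-H}$ for $H<t\le N-H$ sum to at most $2HV$. Hence $\#\{t:h_t\le H\}\le\min(N,CH^{3/2})$. Summing over powers of two gives $\sum_th_t^{-1}\le C\sum_H\min(N/H,H^{1/2})\le CW$.

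(ii) Take $b=i+H$ in the min-max formula and $a=i-H$ in the max-min formula; compare \citet{yb}. For the last claim take $H=h_i-1$ if $h_i\ge2$. If $h_i=1$, use $\|m-g\|_\infty\le\|\xi\|_\infty\le\beta$.

(iii) We have $\|\nabla X\|=\|\Pi(\nu+\xi)-\nu\|\le\psi+2\sqrt Q$, where $\psi=\|\Pi(g+\xi)-g\|$. By (i) and (ii), the median of $\psi$ is $\lesssim\sqrt W$. Since $\psi$ is $1$-Lipschitz, Gaussian concentration gives $\|\psi\|_{L^p}\lesssim\sqrt W$. Now use the inequality $\|X-\E X\|_{L^p}\le C\sqrt p\,\|\,\|\nabla X\|\,\|_{L^p}$, valid for $p\ge2$ and $C^1$ functions of a standard normal vector \citep{pisier}. \qed

\section{Proof of Lemma \ref{lem:jump}}\label{app:jump}

Let $H=h_t$ and $\delta=(H\log N)^{-1/2}/6$. One of $g_{t+H}-g_t$ and $g_t-g_{t-H}$ is at least $3\delta$. So there is an interval of length $\delta$ of levels $a$ with
\[
|a-g_t|\le2\delta,\qquad g_{t-H}\le a-\delta,\qquad g_{t+H}\ge a+\delta .
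\]
Let $y=g+\lambda u+\xi$. Consider the event that all sums $\sum_{i=t+1}^{t+b}(y_i-a)$, $b\ge1$, are positive, and the event that all sums $\sum_{i=t-b+1}^t(a-y_i)$ are positive. The two events are independent. When both occur, $t$ minimizes the cumulative sums of $y-a$, so $(\Pi y)_t\le a\le(\Pi y)_{t+1}$. It suffices to show that each event has probability at least $c\delta$, since integration over $a$ then gives $w^\lambda_{t+1}-w^\lambda_t\ge c\delta^3$. We treat the first event; the second is its mirror image.

Extend $u$ and $S$ by zero. The $b$th sum has mean at least $\delta b-3\delta\min(b,H)+\lambda(S_{t+b}-S_t)$. Since $S\ge0$, this is at least $\sum_{j\le b}(\delta+e_j)$, where
\[
e_j=(-3\delta+\lambda u_{t+j}-\lambda S_{t+H}/H)\,\mathbf 1(j\le H).
\]
When $\lambda>0$, the hypotheses give $S_{t+H}\le2B\sqrt H$. In all cases $\|e\|\le4/\sqrt{\log N}$.

A Gaussian random walk with drift $\delta$ stays positive forever with probability at least $\PP(\xi_1\ge1)(1-e^{-2\delta})\ge c\delta$, by comparison with Brownian motion after the first step. Adding $e$ to the increments multiplies their density by $\exp(\ip\xi e-\|e\|^2/2)$. This factor is at least $c$ unless $\ip\xi e<-3\|e\|\sqrt{\log N}$, an event of probability at most $N^{-4}$. As $\delta\ge(N\log N)^{-1/2}/6$, the shifted walk also stays positive with probability at least $c\delta$. \qed

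\section{Proof of Proposition \ref{prop:tame}}\label{app:tame}

We have $u_i^2\le z_i+C_1^2/h_i$ and $h_i\ge\max(1,h_t-|i-t|)$. So a tame cut satisfies the hypotheses of Lemma~\ref{lem:jump} with $B=C\sqrt{\log N}$. Take $\lambda=c/\log N$. Then Lemma~\ref{lem:gain} and \eqref{eq:parts} give the first claim. Taking $\lambda=0$ instead gives
\[
\Gamma:=\sum_tS_th_t^{-3/2}\lesssim\ip{-u}{w^0}\lesssim\bar G .
\]

We next show that for all positions $i,j$,
\begin{equation}\label{eq:walk}
|g_j-g_i|\le C_0\Bigl(h_i^{-1/2}+\sum_{\min(i,j)\le t<\max(i,j)}h_t^{-3/2}\Bigr).
\end{equation}
If $|s-t|\le\lceil h_t/2\rceil$, then $h_t/3\le h_s\le2h_t$ and $|g_s-g_t|\le Ch_t^{-1/2}$. The last bound uses the minimality of $h_t$ when $h_t\ge2$, and the range $V$ when $h_t=1$. Walk from $i$ to $j$, taking a step of length $\lceil h_t/2\rceil$ from position $t$ and shortening the last step if needed. On each full step, the change in $g$ is at most $C$ times the sum of $h^{-3/2}$ over the cuts crossed. A shortened step is charged to the preceding step, or to $h_i^{-1/2}$ if there is none. This proves \eqref{eq:walk}.

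For $a\in[g_t,g_{t+1}]$ we have $\sum_{i\le t}(a-g_i)=\sum_i(a-g_i)_+=\sum_i(a-\nu_i)_+$. Therefore
\[
S_t=\sum_{i\le t}(\nu_i-a)_++\sum_{i>t}(a-\nu_i)_+,
\]
and taking $a=g_t$ and $a=g_{t+1}$ yields
\begin{equation}\label{eq:twoS}
2\Gamma\ge\sum_i\Bigl\{\sum_{t\ge i}(\nu_i-g_t)_+h_t^{-3/2}+\sum_{t<i}(g_{t+1}-\nu_i)_+h_t^{-3/2}\Bigr\}.
\end{equation}
Set $C_1=4C_0$, and suppose $u_i>C_1h_i^{-1/2}$. Let $j$ be the first position with $g_j>g_i+u_i/2$. For $i\le t<j$ we have $\nu_i-g_t\ge u_i/2$, while \eqref{eq:walk} gives $\sum_{i\le t<j}h_t^{-3/2}\ge u_i/(4C_0)$. So the $i$th term of \eqref{eq:twoS} is at least $z_i/(8C_0)$. The case $u_i<-C_1h_i^{-1/2}$ is symmetric. Thus $\sum_iz_i\le C\Gamma$. Finally,
\[
\sum_{t\text{ not tame}}h_t^{-1}\le\Gamma+\sum_iz_i\sum_{t:\,h_t\ge|t-i|}h_t^{-1}\le C\Gamma\log N. \tag*{\qed}
\]

\section{Proof of Lemma \ref{lem:lag}}\label{app:lag}

Number the positions of $I$ as $1,\dots,H$, and put $L_0=\rho^2H$. The cyclic total variation of $g$ on $I$ is $2\Delta_I$. Hence
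\begin{equation}\label{eq:lagg}
\sum_{i\in I}(g_{i\oplus r}-g_i)^2\le2r\Delta_I^2,
\end{equation}
which gives the bound on $E_I(g)$.

\emph{Step 1: upward differences.} Fix a lag $r\le\rho H$ and levels $g_r\le a<b<g_{H-r+1}$. Let $M_v(a,b)$ count the $i\le H-r$ with $v_i\le a$ and $v_{i+r}>b$. Let $n_{ab}$ be the number of entries of the whole vector $g$ in $(a,b]$. This is also the number of such entries of $\nu$. Since $g$ is sorted, $M_g(a,b)\le(r-n_{ab})_+$.

At least $(r-n_{ab})_+$ residue classes modulo $r$ contain no position of $I$ with $\nu_i\in(a,b]$. Each such class contributes to $M_\nu(a,b)$, unless its first value exceeds $b$ or its last value is at most $a$. Therefore
\[
M_\nu(a,b)\ge M_g(a,b)-\#\{i\le r:\nu_i>b\}-\#\{i>H-r:\nu_i\le a\}.
\]
Integrate against $2\,da\,db$ over the stated levels. The integral of $M_v$ is $\sum_{i\le H-r}([v_{i+r}]-[v_i])_+^2$, where $[\cdot]$ denotes clipping to $[g_r,g_{H-r+1}]$. The two counts integrate to at most $\|u\|_{\partial I}^2$ in total. Clipping can only reduce the differences of $\nu$. For $g$ it changes at most $2r$ squared differences, each by at most $2\Delta_Io_I$. So
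\[
\sum_{i\le H-r}(\nu_{i+r}-\nu_i)_+^2\ge\sum_{i\le H-r}(g_{i+r}-g_i)^2-\|u\|_{\partial I}^2-4r\Delta_Io_I .
\]
For the $r$ pairs that wrap around, Cauchy--Schwarz shows that replacing $g$ by $\nu$ lowers the sum of squared differences by at most $3\sqrt r\,\Delta_I\|u\|_{\partial I}$.

The downward differences of $\nu$ are left over. For $i<j$ put $d^L_{ij}=d^L_{ji}=(\nu_i-\nu_j)_+$ if $L>L_0$, and $d^{L_0}_{ij}=d^{L_0}_{ji}=|\nu_i-\nu_j|$. Using the bounds above for $L>L_0$, and \eqref{eq:lagg} for $L=L_0$, we obtain
\[
E_I(\nu)-E_I(g)\ge\Sigma-R_I,\qquad \Sigma=\sum_L\frac1L\sum_{i,j\in I,\ 0<j-i\le L}(d_{ij}^L)^2 .
\]

\emph{Step 2: few inversions imply near monotonicity.} This step is a squared-error form of the sorting test of \citet{ergun}. Put
\[
v_i=\max_L\frac1L\sum_{j\in I,\ 0<|j-i|\le L}d^L_{ij}.
\]
By Cauchy--Schwarz, $\sum_iv_i^2\le4\Sigma$. We claim that $\nu_i-\nu_j\le2v_i+2v_j$ whenever $0<j-i\le\rho H$.

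If $j-i>L_0$, choose $L$ with $j-i\le L<2(j-i)$, and average $\nu_i-\nu_j\le(\nu_i-\nu_p)_++(\nu_p-\nu_j)_+$ over $i<p\le j$. If $j-i\le L_0$, average the triangle inequality over $L_0+1$ consecutive positions of $I$ that include $i$ and $j$. The claim follows in both cases.

On each cell, the sequence $\max_{i\le j}(\nu_i-2v_i)$, with $i$ in that cell, is nondecreasing in $j$. By the claim it lies within $2v_j$ of $\nu_j$. Hence $D_I\le4\sum_jv_j^2\le16\Sigma$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It suffices to use two features, since the second can be repeated.

\emph{Step 1: a random instance.} Put
\[
n=\lfloor N^{2/3}\rfloor,\quad M=\lfloor N/n\rfloor,\quad \Delta=(n\log N)^{-1/2},\quad \eta=(\log N)^{-1/4},\quad \ell=N^{-1/9}/\eta,\quad L=\lfloor\ell n\rfloor .
\]
In the order of the first feature, divide the sample into $M$ blocks of length $n$ and a remainder. The remainder has mean $M\Delta$ and is ordered identically by both features. Block $j$ has baseline $(j-1)\Delta$, which we subtract from now on. Independently, each block is of one of two kinds.
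\begin{itemize}
\item With probability $1-\eta$ it is \emph{flat}. Its mean is zero, and the second feature orders it uniformly at random.
\item With probability $\eta$ it is \emph{active}. Its mean is $a_t=(\Delta\mathbf 1(i>t))_{i\le n}$, with $t$ uniform on $\{L,\dots,n-L\}$. The second feature exchanges $(t-L,t]$ and $(t,t+L]$, giving the ordered mean $b_t=a_t+d_t$ with $d_t=\Delta(\mathbf 1_{(t-L,t]}-\mathbf 1_{(t,t+L]})$.
\end{itemize}
Take $x_i$ to be the pair of ranks divided by $N$, and the features to be its coordinates. Since $M\Delta\le V$, assumption \eqref{eq:A} holds with $k_*=1$. With probability tending to one, at least $\eta M/2$ blocks are active. In that case \eqref{eq:loss} gives
\begin{equation}\label{eq:hardloss}
\mL(2)\ge\frac{c\,\eta M\ell}{N\log N}\ge\frac{cN^{-7/9}}{\log N}.
\end{equation}
Let $Y$ and $Y'$ be the lists of pairs $(y_i,\omega_i)$ in the two orders. We show that the second feature is selected with probability at least $1/2-o(1)$, on average over instances and uniformly in $\Psi$. The theorem then follows.

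\emph{Step 2: the two lists have nearly the same law.} Let $P_0$ be the law of the list in a flat block. In an active block, the two lists have $P_0$-densities
\[
p(y)=\operatorname*{avg}_te^{\ip{a_t}y-\|a_t\|^2/2},\qquad p'(y)=\operatorname*{avg}_te^{\ip{b_t}y-\|b_t\|^2/2}.
\]
With $\alpha_1=\ip{d_t}{a_s}$, $\alpha_2=\ip{a_t}{d_s}$ and $\alpha_3=\ip{d_t}{d_s}$,
\[
\int(p-p')^2dP_0=\operatorname*{avg}_{t,s}e^{\ip{a_t}{a_s}}\bigl(e^{\alpha_1+\alpha_2+\alpha_3}-e^{\alpha_1}-e^{\alpha_2}+1\bigr).
\]
All $\alpha_j$ vanish if $|t-s|\ge2L$. Otherwise they are $O(L\Delta^2)$, as is $\ip{a_t}{a_s}-\|a_t\|^2$. The summand is then $e^{\|a_t\|^2}\alpha_3+O(L^2\Delta^4)$. The translates of $d_t$ sum to zero, so $\sum_s\alpha_3=0$ unless $t$ is within $2L$ of an end of its range. Hence
\[
\int(p-p')^2dP_0=O(\ell L^2\Delta^4+\ell^2L\Delta^2)=O(\ell^3/\log N).
\]
The two laws in one block have densities $1-\eta+\eta p$ and $1-\eta+\eta p'$. Their $\chi^2$-divergence is $O(\eta^2\ell^3/\log N)$. Since $M\eta^2\ell^3/\log N\to0$, the laws of $Y$ and $Y'$ are at total variation distance $o(1)$.

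\emph{Step 3: the two lists are nearly conditionally independent.} We have $\|a_t\|^2=\|b_t\|^2\le1/\log N$. By a union bound, with probability at least $1-2N^{-7}$,
\begin{equation}\label{eq:bounded}
\text{in every block and for all }t,\quad \ip{a_t}{y^{[1]}}\le5\ \text{ and }\ \ip{b_t}{y^{[2]}}\le5 .
\end{equation}
If an active block violates \eqref{eq:bounded}, replace its pair of lists by an independent pair drawn as for a flat block. This changes the law of $(Y,Y')$ by $o(1)$ in total variation, and we use the modified law from now on.

In one block, the joint law is at least $1-\eta$ times that of a flat block. Both marginals have $P_0$-densities between $1-\eta$ and $1+e^5\eta$. Condition on the unordered set of pairs in the block, which is the same for both lists. For a flat block, the two orders are then independent and uniform. Put $\gamma=(1-\eta)/(1+e^5\eta)$. It follows that the conditional joint law is at least $\gamma$ times the uniform law on pairs of orders, and that each conditional marginal is at most $1/\gamma$ times the uniform law.

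The conditional joint law is therefore $\gamma^3$ times the product of its marginals, plus $\eta':=1-\gamma^3=O(\eta)$ times another coupling of those marginals. By Cauchy--Schwarz, any function of the first list has correlation at most $\eta'$ in absolute value with any function of the second. That is, the maximal correlation is at most $\eta'$.

Let $\mathcal G$ record the unordered sets in all blocks and the list in the remainder. Given $\mathcal G$, the blocks are independent. The maximal correlation between two vectors formed from independent pairs is the largest maximal correlation of a single pair \citep{wit}. So the conditional maximal correlation of $Y$ and $Y'$ is at most $\eta'$.

\emph{Step 4: the comparison is a coin toss.} Let $\zeta,\zeta'$ be independent uniform variables on $[0,1]$, used to break ties. Define
\[
\varphi(x,z)=\PP(\Psi(Y)<x\mid\mathcal G)+z\,\PP(\Psi(Y)=x\mid\mathcal G),
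\]
and put $X=\varphi(\Psi(Y),\zeta)$ and $X'=\varphi(\Psi(Y'),\zeta')$. The second feature is selected if $X'<X$. Given $\mathcal G$, the variable $X$ is uniform, and the maximal correlation of $X$ and $X'$ is at most $\eta'$.

Since $\mathcal G$ is the same function of $Y$ as of $Y'$, the variable $X'$ is obtained from $(Y',\zeta')$ exactly as $X$ is from $(Y,\zeta)$. By Step 2, $\PP(X'\le x)\ge x-o(1)$ uniformly in $x\in[0,1]$. For any integer $r\ge1$, conditioning on $\mathcal G$ gives
\[
\PP(X'<X)\ge\sum_{j=0}^{r-1}\PP\Bigl(\frac jr<X\le\frac{j+1}r,\ X'\le\frac jr\Bigr)\ge\frac{r-1}{2r}-o(1)-r\eta' .
\]
Take $r=\lceil(\eta')^{-1/2}\rceil$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Steps 1 and 2 hold for any power of two $\rho\le1/8$, and are used again in Appendix~\ref{app:tree}.

\emph{Step 1: windows.} Let $m\in\mK$, and let $I^+$ be the parent of $I$ in $\mD_s$. The averaging ranges of $I^+$ lie outside those of $I$, so $Z_{I^+}(m)\ge Z_I(m)$. Thus an interval of length at least $\rho^{-2}$ is a window exactly when $Z_I(m)\le T<Z_{I^+}(m)$. For fixed $s$, write $p_I(m)$ for the probability over $T$ that $I$ is a window.

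For each length $H$, the finite values of $Z_I(m-m')$ have squares summing to at most $4\|m-m'\|^2$. The density of $T$ is $1/(3\beta)$, and there are $O(\log N)$ lengths. Hence for $m,m'\in\mK$,
\begin{equation}\label{eq:stable}
\sum_{I\in\mD_s}\{p_I(m)-p_I(m')\}^2\le C\|m-m'\|^2 .
\end{equation}

Suppose $m$ has range at most $V+2\beta$. This holds for $\Pi(g+\xi)$ and $\Pi(\nu+\xi)$ when $\xi\in\mA$. The finite $Z_I(m)$ at length $H$ sum to at most $6\sqrt H(V+2\beta)$. So at most $C\min(\sqrt H,N/H)$ intervals of length $H\le N$ meet $[1,N]$ and have $Z_I(m)>T$. Counting parents of windows, and intervals of length $\rho^{-2}$, shows that
\begin{equation}\label{eq:count}
\text{there are at most $CW$ windows, and at most $C\rho^{-3}$ positions lie in none.}
\end{equation}

Call $I=(l,l+H]$ \emph{regular} if
\begin{equation}\label{eq:regular}
g_{l+H}-g_l\le8\beta H^{-1/2},\qquad H/(8\beta)^2\le h_t\le10H\quad\text{for }l\le t\le l+H .
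\end{equation}
If $\xi\in\mA$ and $m=\Pi(g+\xi)$, every window is regular. Indeed, Lemma~\ref{lem:scale}(ii) gives, for $l\le t\le l+H$,
\[
6\beta\ge Z_I(m)\ge\sqrt H(g_{l+2H}-g_{l-H})-2\beta,\qquad 3\beta<Z_{I^+}(m)\le\sqrt{2H}(g_{t+10H}-g_{t-10H})+2\beta .
\]
The first inequality bounds the oscillation and gives the lower bound on $h_t$. The second gives the upper bound on $h_t$. A regular interval has $\sum_{t\in I}h_t^{-1}\ge1/10$, so each $\mD_s$ contains $\lesssim W$ regular intervals.

\emph{Step 2: cells.} Fix $\xi\in\mA$ and $m=\Pi(g+\xi)$, and divide the windows into their cells. Call a cell \emph{good} if the cuts at both its ends are tame. Let $\mathcal E$ be the set of end cuts of good cells, and $\mathcal B$ the set of positions in no good cell.

A cut $t$ can end a cell in a window of length $H$ only if $H\ge h_t/10$ and $t\equiv s\pmod{\rho H}$. So it ends some cell with probability at most $20/(\rho h_t)$. Also, every cell has $\sum_ih_i^{-1}\lesssim\rho$ by \eqref{eq:regular}. Proposition~\ref{prop:tame} and \eqref{eq:count} now give
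\begin{equation}\label{eq:cells}
\E_{s,T}\sum_{t\in\mathcal E}S_th_t^{-1/2}\lesssim G/\rho,\qquad \E_{s,T}\sum_{i\in\mathcal B}h_i^{-1}\lesssim\bar G+\rho^{-3}.
\end{equation}

From here on $\rho$ is as in the theorem, and $\Theta=N^{2/9}$. The quantities $\rho^2W$, $\rho^{-4}$ and $\sqrt W/\rho$ are all of order $\Theta$. Let $\xi^*$ and $\xi$ be the noise of $y'$ in the orders $k_*$ and $k$. Put
\[
m^*=\Pi(g+\xi^*),\qquad m'=\Pi(\nu+\xi),\qquad m=\Pi(g+\xi).
\]
The score uses $m^*$ and $m'$; the vector $m$ appears only in the analysis. Below, \emph{with high probability} means outside an event of probability $C(Nq)^{-10}$. The function $\xi\mapsto\|m-m'\|$ is $2$-Lipschitz. By Lemma~\ref{lem:gain}, with high probability
\begin{equation}\label{eq:event}
\xi,\xi^*\in\mA,\qquad\|m-m'\|^2\lesssim G+1 .
\end{equation}
We work on this event. Set $\bar p_I=\min\{p_I(m),p_I(m')\}$ and $D=\E_s\sum_{I\in\mD_s}\bar p_ID_I$.

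\emph{Step 3: the loss is detected by one of the two terms.} We show that
\begin{equation}\label{eq:power}
Q\lesssim D+G/\rho+\Theta .
\end{equation}
Draw the windows of $m$, and keep each window $I$ with probability $\bar p_I/p_I(m)$. Expectations in this step are over $s$, $T$ and these choices.

Define $\tilde\nu$ as follows. On a good cell of a kept window $I$, take the isotonic projection of $\nu$ on that cell, and clip it to $[\min_Ig-b,\max_Ig+b]$, where $b=C_1\max_{i\in I}h_i^{-1/2}$. Elsewhere put $\tilde\nu=g$.

Clipping is a contraction, and would move $\nu_i$ by at most $\sqrt{z_i}$. So the good cells of kept windows contribute at most $2D+2\sum_iz_i$ to $\E\|\nu-\tilde\nu\|^2$. The set $\mathcal B$ contributes $\lesssim\bar G+\rho^{-3}$, by $u_i^2\le z_i+C_1^2/h_i$ and \eqref{eq:cells}. In a discarded window, $\sum_{i\in I}(u_i^2-z_i)\lesssim\min(1,\|u\|_I^2)\le\|u\|_I$. By \eqref{eq:stable} and Cauchy--Schwarz,
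\[
\sum_{I\in\mD_s}\{p_I(m)-\bar p_I\}\|u\|_I\lesssim\|m-m'\|\sqrt Q .
\]
Altogether,
\[
\E\|\nu-\tilde\nu\|^2\lesssim D+\bar G+\rho^{-3}+\sqrt{Q(G+1)} .
\]

The vector $\tilde\nu$ can decrease only across a cut $t\in\mathcal E$. The decrease is at most $|\tilde\nu_t-g_t|+|\tilde\nu_{t+1}-g_{t+1}|\lesssim h_t^{-1/2}$, by \eqref{eq:regular}. So \eqref{eq:parts} and \eqref{eq:cells} give $\E\ip u{\tilde\nu}\lesssim G/\rho$. Finally,
\[
Q/2=\ip u\nu\le Q/4+\|\nu-\tilde\nu\|^2+\ip u{\tilde\nu}.
\]
Take expectations and absorb the square roots to obtain \eqref{eq:power}.

\emph{Step 4: the mean of the correction.} Write $e(m,v)=\E_s\sum_Ip_I(m)E_I(v)$. Given $y'$, the statistic $U$ has mean $e(m',\nu)$ for feature $k$ and $e(m^*,g)$ for $k_*$. We show that with high probability
\begin{equation}\label{eq:mean}
X:=e(m',\nu)-e(m^*,g)\ge D/16-R,\qquad\text{where } 0\le R\lesssim\Theta+\rho Q+\sqrt{\Theta Q}.
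\end{equation}

For regular $I$, Lemma~\ref{lem:lag} gives $E_I(g)\lesssim\rho$. Hence $e(m^*,g)\lesssim\rho W$. By \eqref{eq:stable} and Cauchy--Schwarz, for every $m''\in\mK$,
\begin{equation}\label{eq:lip}
\E_s\sum_I\{p_I(m)-p_I(m'')\}_+E_I(g)\lesssim\rho\sqrt W\,\|m-m''\| .
\end{equation}
So $\xi\mapsto e(\Pi(g+\xi),g)$ has Lipschitz constant $\lesssim\sqrt\Theta$ on $\mA$. Extend it to $\mathbb R^N$ with the same constant, and apply Gaussian concentration to $\xi$ and to $\xi^*$. This gives $|e(m,g)-e(m^*,g)|\lesssim\sqrt\Theta$ with high probability.

Next, $E_I(\nu)\ge0$ and Lemma~\ref{lem:lag} give
\[
e(m',\nu)-e(m,g)\ge D/16-\E_s\sum_{I\text{ regular}}R_I-\E_s\sum_I\{p_I(m)-\bar p_I\}E_I(g),
\]
where the sums run over intervals of $\mD_s$ of length at least $\rho^{-2}$. The last term is $\lesssim\sqrt{\Theta Q}$, by \eqref{eq:lip} and $\|m-m'\|\le\sqrt Q$. For regular $I$ of length $H$,
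\[
R_I\lesssim\rho^2+\|u\|_{\partial I}^2+\sqrt\rho\,\|u\|_{\partial I}+\rho\sqrt H\,o_I .
\]
The first term sums to $\lesssim\rho^2W$. For each $H$, a given position lies in an end cell with probability $2\rho$ over $s$. So the second term contributes $\lesssim\rho Q$, and by Cauchy--Schwarz the third contributes $\lesssim\rho\sqrt{WQ}$.

For the fourth term, the union of the regular intervals of length $H$, regarded as closed real intervals, can be covered by $2N/H$ of them. The increments of $g$ within this union therefore sum to $\lesssim\min(1,NH^{-3/2})$. Each enters some $o_I$ with probability at most $2\rho$. The contribution is $\lesssim\rho^2\sum_H\min(\sqrt H,N/H)\lesssim\rho^2W$. This proves \eqref{eq:mean}.

\emph{Step 5: the noise of the correction.} Condition on $y'$. For feature $k$ write $y''=\nu+\zeta$ and $U=y''^\top Ay''-\operatorname{tr}A$, where $0\preceq A\preceq4J\,\mathrm{Id}$. Put $B=2J\,\mathrm{Id}-A$.

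The matrix of $E_I$ has constant diagonal $2J$, and its off-diagonal part has Frobenius norm at most $\sum_L\sqrt{2|I|/L}\le C/\rho$. By \eqref{eq:count} and convexity of the norm, $\|B\|_F^2\lesssim W\rho^{-2}+\rho^{-3}\lesssim\Theta^2$. Now
\[
U=e(m',\nu)+2\ip{A\nu}\zeta+2J(\|\zeta\|^2-N)-(\zeta^\top B\zeta-\operatorname{tr}B).
\]
The third term is the same for every feature. The second is normal with variance at most $16J\,e(m',\nu)$. For the fourth, the Hanson--Wright inequality \citep{rv} gives $\PP(|\zeta^\top B\zeta-\operatorname{tr}B|>Cx\|B\|_F)\le2e^{-x}$ for $x\ge1$.

The same decomposition holds for $k_*$. Since $e(m',\nu)\le X_++e(m^*,g)$ and $e(m^*,g)\lesssim\Theta^2$, with high probability
\[
U_k-U_{k_*}\ge X-X_+/2-C\Lambda^\kappa\Theta\ge D/32-R-C\Lambda^\kappa\Theta .
\]

\emph{Step 6: conclusion.} Combine this with \eqref{eq:treeconc}, noting that $\sqrt{W+Q}/\rho\le C(\Theta+\sqrt{\Theta Q})$. If feature $k$ scores no higher than $k_*$, then
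\[
G/\rho+D\lesssim\Theta+\rho Q+\sqrt{\Theta Q}.
\]
By \eqref{eq:power}, $Q\le K(\Theta+\rho Q+\sqrt{\Theta Q})$ with $K=C\Lambda^\kappa$. If $K\rho\le1/2$, this gives $Q\lesssim\Theta$. If $K\rho>1/2$, then $N\lesssim1$, and $Q\le NV^2\lesssim\Theta$ trivially.

A union bound over $k$ and \eqref{eq:loss} give $\mL(\hat k)\lesssim N^{-7/9}$ with probability at least $1-C(Nq)^{-9}$. The risk bound follows because $\mL\le V^2$. The lower bound is Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}

\emph{Upper bound.} Let $\rho$ be a power of two of order $N^{-1/12}$. By Markov's inequality and Lemma~\ref{lem:gain}, there is $\xi\in\mA$ such that $m=\Pi(g+\xi)$ satisfies $\ip{-u}m\le C\bar G$. Form the cells of Step 2 of Appendix~\ref{app:upper}. Let $\tilde g$ equal the mean of $g$ on each good cell, and $m$ on $\mathcal B$.

The good cells of a window $I$ contribute at most $\rho|I|\Delta_I^2\lesssim\rho$ to $\|g-\tilde g\|^2$. So Lemma~\ref{lem:scale}(ii), \eqref{eq:count} and \eqref{eq:cells} give
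\[
\E_{s,T}\|g-\tilde g\|^2\lesssim\rho W+\bar G+\rho^{-3}.
\]
An increment of $\tilde g$ exceeds that of $m$ only at a cut $t\in\mathcal E$, and then by $\lesssim h_t^{-1/2}$. Hence $\E_{s,T}\ip{-u}{\tilde g}\lesssim\bar G+G/\rho$. From
\[
Q/2=\ip{-u}g\le Q/4+\|g-\tilde g\|^2+\ip{-u}{\tilde g}
\]
we obtain the deterministic inequality $Q\lesssim N^{1/4}+N^{1/12}G$.

By \eqref{eq:treeconc} and a union bound, with probability at least $1-2(Nq)^{-9}$ the selected feature has $G\lesssim N^{1/6}+\sqrt Q$. It therefore has $Q\lesssim N^{1/4}$, and \eqref{eq:loss} gives the upper bound.

\medskip
\emph{Lower bound.} We may take $q=2$. Use the random instance of Appendix~\ref{app:lower}, but with $\ell=M^{-1/4}(\log N)^{-\kappa'}$. The constant $\kappa'$ is chosen last, and the powers of logarithms below do not depend on it.

We first bound $G$. Write $y=y^{[1]}$. We have $S_t\le\Delta L$, and $S_t=0$ unless $t$ is within $L$ of the jump of an active block. Suppose $y$ satisfies the first inequalities in \eqref{eq:bounded}. Then the posterior probability that a block is active with its jump at a given place is at most $C/n$, so $\E(S_t\mid y)\le C\Delta L^2/n$. The range of $\Pi y$ is at most $V+2\|\xi\|_\infty$. Lemma~\ref{lem:gain} and \eqref{eq:parts} give, on average over instances,
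\[
\E G\le\E\sum_t\E(S_t\mid y)\{(\Pi y)_{t+1}-(\Pi y)_t\}\le\frac{C\Delta L^2}n\sqrt{\log N}+o(1)\le CM\ell^2+o(1).
\]
So we can fix $g$ and $\nu$ with $G\le CM\ell^2+1$ and with between $\eta M/2$ and $M/2$ active blocks. The orders within flat blocks are still free. They do not affect $\nu$, $G$, $w^0$ or $w^1$.

Let $X=F(y^{[2]})-F(y^{[1]})+G$. It has mean zero, and the second feature wins if $X>G$. Gaussian integration by parts and Bessel's inequality give $\E X^2\ge\|\E\nabla X\|^2$. The vector $\E\nabla X$ is $w^1$, rearranged into the order of the first feature, minus $w^0$. On average over the order in a flat block, that block contributes at least the sum of squared deviations of $w^0$ from its block mean.

The baseline rises by $\Delta$ per block, so $h_t\le n\lceil\log N\rceil$ for all $t$. By Lemma~\ref{lem:jump}, every increment of $w^0$ is $\gtrsim n^{-3/2}$. Each flat block thus contributes $\gtrsim1$, and we can fix the orders so that $\E X^2\gtrsim M$.

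Since $Q\le M$, Lemma~\ref{lem:scale}(iii) gives $\E X^4\lesssim M^2$. By H\"older's inequality, $2\E X_+=\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\gtrsim\sqrt M$. By the Paley--Zygmund inequality, $\PP(X\ge\E X_+/2)\gtrsim1$. For $\kappa'$ large enough, $G<\E X_+/2$. The second feature is then selected with probability $\gtrsim1$. By the first inequality in \eqref{eq:hardloss}, its loss is at least $cN^{-3/4}\log^{-\kappa}N$. \qed

\section{Proof of Theorem \ref{thm:T0}}\label{app:T0}

Since $2(a-b)_+=|a-b|+a-b$, minimizing $\mT_0$ is the same as maximizing $\sum_ii\,y_i^{[k]}$. By \eqref{eq:parts}, the difference $\sum_ii(y_i^{[k_*]}-y_i^{[k]})$ is normal with mean $\sum_tS_t$. Its standard deviation is at most $N^{3/2}$. With probability at least $1-1/N$, the selected feature therefore has $\sum_tS_t\le CN^{3/2}\sqrt\Lambda$.

The increments of $S$ are at most $V$ in absolute value, so $\sum_tS_t\ge(\max_tS_t)^2/(2V)$. Also $Q\le2V\max_tS_t$ by \eqref{eq:parts}. Hence $Q\le CN^{3/4}\Lambda^{1/4}$, which gives the upper bound.

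For the lower bound take $g_i=V\mathbf 1(i>N/2)$ and $L=\lfloor N^{3/4}\rfloor$. Let the competitor exchange the $L$ positions on either side of the jump, and reverse the first $\lfloor N/4\rfloor$ positions. The difference above has mean $VL^2\le VN^{3/2}$ and standard deviation at least $cN^{3/2}$. So the competitor wins with probability at least $c$. By \eqref{eq:loss}, its loss is at least $V^2L/(2N)$. \qed

\end{document}
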